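\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathbb D}

\begin{document}
\begin{frontmatter}

\title{The exact number of variations that determine global optimality for
nonresonant polynomial weakly singular Volterra equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how far the order of the second-order maximum principle for weakly
singular Volterra equations must be raised before it captures optimality. Let
the state have dimension $n$. Let the generator and the costs be polynomials in
state and control of degrees at most $d\ge2$ and $c\ge2$, with coefficients and
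reference pair analytic in time. Assume that the order $\alpha$ of the kernel is
irrational, or that the linearized equation satisfies a nilpotency condition. We
prove that the variations up to order $(c+1)d^{n+1}-d$ determine the cost
functional up to a constant. An example with a singular control shows that one
order fewer does not determine global optimality. The first nonzero variation has
order at most $cd^{n+1}$, and this is also attained. Both bounds fail for smooth
coefficients, and at every rational $\alpha$ they fail without the nilpotency
condition.
\end{abstract}

\begin{keyword}
Higher-order maximum principle, singular control, weakly singular Volterra
equation, finite determination, addition chain.
\end{keyword}
\end{frontmatter}

\section{Introduction.}

Let $0<\alpha<1$, and let a state $y(t)\in\R^n$ be governed by
\begin{equation}\label{state}
y(t)=\eta(t)+\int_0^t\frac{f(t,s,y(s),u(s))}{(t-s)^{1-\alpha}}\,ds,
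\qquad t\in[0,T].
\end{equation}
The admissible controls are the bounded measurable functions with values in a
convex set $U\subset\R^{n'}$. A control is optimal if it minimizes
\begin{equation}\label{cost}
J(u)=\int_0^Tg(t,y(t),u(t))\,dt+\sum_{i=1}^mh^i(y(t_i)),
\qquad 0\le t_1<\dots<t_m\le T,
\end{equation}
among all admissible controls.

The first-order maximum principle for this problem is due to Lin and Yong
\cite{LY}, and Moon \cite{Mo} added state constraints. Gasimov and Mahmudov
\cite{GM} gave a second-order condition for singular controls, which expresses
that the second variation is nonnegative. Yusubov and Mahmudov \cite{YM1,YM2}
obtained further conditions for Caputo systems when the usual ones degenerate.
Such conditions can degenerate in turn. We know of no published result for
\eqref{state} that says at which order this process ends.

For ordinary differential equations the question leads to multiplicity estimates
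for polynomial vector fields \cite{Ga,Bi}. There a cost of degree $c$ can vanish
to an order comparable with $c^n$. We show that the weakly singular case is
different: under the assumptions below, the answer is linear in $c$ and can be
found exactly.

Several ingredients are classical. Tree expansions for Abel and Volterra
equations appear in \cite{Lu,BK}, and testing on growing exponentials is standard
in systems theory \cite{Ru}. Counting dimensions along the subtrees of a smallest
counterexample comes from weighted tree automata \cite{BR,Se}; see \cite{MW},
which also contains the repeated squaring construction. For two automata with $n$
states each, that count gives a size of order $d^{2n}$. Our comparison step adapts
the uniqueness argument of linear partial realization theory \cite{Te}. What we
add is a reduction of the time-dependent problem \eqref{state}--\eqref{cost} to
linear algebra in dimension $n$ over a division ring, a count that gives the exact
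order, and the matching examples.

\section{Main Result.}

Fix integers $n,c\ge1$ and $d\ge2$, and an admissible pair $(y^*,u^*)$.

\medskip
$\bullet$ (A1): $f$ is a polynomial in $(y,u)$ of degree at most $d$. Its
coefficients are bounded, and real analytic near each point of
$\{0<s\le t\le T\}$. The functions $g$ and $h^i$ are polynomials in $(y,u)$ and
$y$, respectively, of degree at most $c$. The coefficients of $g$ are bounded, and
real analytic near each point of $(0,T]$.

$\bullet$ (A2): Every admissible control has a bounded state on $[0,T]$. The pair
$(y^*,u^*)$ is real analytic near each point of $(0,T]$.

$\bullet$ (A3) (nonresonance): Either $\alpha$ is irrational, or $\alpha=p/q$ in
lowest terms and $\mathcal A^{q-1}=0$, where
\[
\mathcal Ax(t)=\int_0^t\frac{f_y(t,s,y^*(s),u^*(s))}{(t-s)^{1-\alpha}}\,x(s)\,ds .
\]

Condition (A3) holds for every $\alpha$ if $f_y$ vanishes along the pair. The
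linearized equation is always uniquely solvable. Hence, by the implicit function
theorem, $J$ is real analytic in the supremum norm near every admissible control.
We write $J^{(N)}$ for its $N$th derivative at $u^*$, the \emph{$N$th variation}.
The control $u^*$ is singular in the sense of \cite{GM} when $J^{(1)}=0$.

\begin{definition}
The \emph{order} of $u^*$ is the least $N\ge1$ with $J^{(N)}\ne0$, or $\infty$ if
there is none. A \emph{$d$-chain} of length $k$ is a sequence
$1=w_0<w_1<\dots<w_k$ in which each term after the first is a sum of at most $d$
earlier terms, with repetitions allowed. The least length of a $d$-chain ending at
$N$ is denoted by $L_d(N)$.
\end{definition}

For $d=2$ these are the usual addition chains \cite[Section 4.6.3]{Kn}. Put
\[
N_*=(c+1)d^{n+1}-d .
\]

\begin{theorem}\label{T1}
\textup{(i)} Let two problems with costs $J$ and $\tilde J$ share
$\alpha,T,U,u^*$ and satisfy \textup{(A1)--(A3)} with the same $n,d,c$. If
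$J^{(N)}=\tilde J^{(N)}$ for $1\le N\le N_*$, then $J-\tilde J$ is constant on the
admissible controls. In particular, $u^*$ is optimal for both problems or for
neither.

\textup{(ii)} For every $\alpha\in(0,1)$, $n\ge1$ and $d,c\ge2$, there are two
such problems, with $U=[-1,1]$ and singular control $u^*=0$, such that
$J^{(N)}=\tilde J^{(N)}$ for all $N<N_*$ and $u^*$ is optimal for exactly one of
them.
\end{theorem}

\begin{theorem}\label{T2}
Fix $\alpha\in(0,1)$. Among the problems satisfying \textup{(A1)--(A3)}, the
largest finite order of $u^*$ is $cd^{n+1}$. If $c=1$, the finite orders that
occur are exactly the integers $N$ with $L_d(N)\le n+1$.
\end{theorem}

If $u^*$ is optimal and has order $N$, then $J^{(N)}(v,\dots,v)\ge0$ for all
$v=u-u^*$ with $u$ admissible. The case $N=2$ is the principle of \cite{GM}, and
Theorem~\ref{T2} says where this sequence of principles stops. Theorem~\ref{T1}
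covers every condition, however complicated, that is formulated in terms of
variations. For instance, the example of \cite{GM} at $u^*=0$ satisfies
(A1)--(A3) with $n=1$ and $d=c=2$. In that class ten variations determine
optimality, and nine do not.

Theorem~\ref{T1} concerns the information contained in the variations; it does
not supply an algorithm for testing optimality. Part (ii) concerns global
optimality. For weak local optimality we obtain only that the required order lies
between $cd^{n+1}$ and $N_*$.

\bigskip
We begin with three lemmas on exponential inputs. For a finite set $I$ and
$S\subset I$, write $\lambda_S=\sum_{i\in S}\lambda_i$. A \emph{monomial} is a
function $\prod_{\emptyset\ne S\subset I}\lambda_S^{\gamma_S}$ on $(0,\infty)^I$
with real exponents. Its \emph{class} is the family $(\gamma_S\bmod\Z)_S$.

\begin{lemma}\label{L1}
If a linear combination of monomials vanishes, then so does its part in each
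class.
\end{lemma}

\begin{proof}
Continue the identity analytically in the complement of the distinct complex
hyperplanes $\lambda_S=0$. A loop around a generic point of one hyperplane
multiplies a monomial by $e^{2\pi i\gamma_S}$. Products of these loops act on
different classes by different characters, and distinct characters are linearly
independent.
\end{proof}

Let $\mathcal E$ be the real span of the functions $t^je^{\lambda t}$ on
$(-\infty,0]$, where $\lambda>0$ and $j=0,1,\dots$. An \emph{operation} with
inputs $I$ is a multilinear map $X:\mathcal E^I\to\mathcal E$ such that
\[
X\big((e^{\lambda_it})_{i\in I}\big)=x(t,\lambda)\,e^{\lambda_It},
\]
where $x$ is a polynomial in $t$ whose coefficients are linear combinations of
monomials. Its values on the inputs $t^{j_i}e^{\lambda_it}$ are defined by
differentiating in $\lambda$. A \emph{form} is a multilinear map
$\mathcal E^I\to\R$ defined in the same way by a linear combination of monomials.
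Give $t$ degree $1$ and each $\lambda_i$ degree $-1$. Substituting an operation
$X$ into an input of an operation or form $C$ gives an operation or form $CX$, and
degrees add.

Let $\theta=t\,d/dt$. Let $\theta_i$ denote composition with $\theta$ in the input
$i$, and put $\theta_S=\sum_{i\in S}\theta_i$. On the values at exponentials,
$\theta_i$ acts as $\lambda_i\partial_{\lambda_i}$. For an operation $X$ of degree
$\gamma$, Euler's identity gives
\begin{equation}\label{euler}
\theta\circ X=(\theta_I+\gamma)X .
\end{equation}

Each of our forms comes with a partition of $I$ into \emph{blocks}. We require
that $\gamma_B\notin\Z$ in all its monomials whenever $B$ is a block with
$|B|\ge2$. A nonempty set $S$ is \emph{inner} if it is a proper subset of a block.
For an operation, every nonempty $S\subset I$ is called inner. An input $i$ is
inner if $\{i\}$ is.

\begin{lemma}\label{L2}
If $S$ is inner and $R$ is a nonzero polynomial, then $R(\theta_S)$ is injective
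on operations, and on forms with the given blocks.
\end{lemma}

\begin{proof}
For a nonzero operation, $\theta_S$ raises the degree of $x$ as a polynomial in
$t$ by exactly one. For forms, $\theta_S$ preserves classes, so by Lemma~\ref{L1}
we may consider a single class. Let $S\subsetneq B$ with $B$ a block. A nonzero
element of the class can be written as $\lambda_B^\gamma WQ$. Here
$\gamma\notin\Z$, $W$ is a monomial without the factor $\lambda_B$, and $Q$ is a
polynomial not divisible by $\lambda_B$. Then
\[
\theta_S(\lambda_B^\gamma WQ)
=\lambda_B^{\gamma-1}W\,(\gamma\lambda_SQ+\lambda_BQ_1),
\]
where $Q_1$ is rational and its denominator is a product of factors $\lambda_{S'}$
with $S'\ne B$. Since $\lambda_B$ does not divide $\gamma\lambda_SQ$, the exponent
of $\lambda_B$ drops by exactly one. In both cases the successive images under
$\theta_S$ are linearly independent.
\end{proof}

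The operators in Lemma~\ref{L2} commute and preserve degrees. We admit their
products as denominators and call the resulting quotients \emph{fractions}. By the
lemma, operations and forms embed in their modules of fractions.

Suppose that an operation $X$ with inputs $I$ and degree $\gamma$ is substituted
into an inner input $0$ of $C$. If $C$ is a form, replace $0$ by $I$ in its block.
The requirement on blocks persists, because $I$ is a proper subset of the new
block. By \eqref{euler}, $(\theta_0C)X=(\theta_I+\gamma)(CX)$, while the other
$\theta_i$ pass through the substitution unchanged. So denominators of $C$ and of
$X$ become denominators of $CX$. Substitution into inner inputs therefore extends
to fractions. It remains associative, and substitutions into different inputs
commute.

A \emph{series} is a formal sum of fractions of degrees
$\gamma,\gamma+1,\gamma+2,\dots$. Series are substituted term by term. The entries
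of a row or column of series always have the same inputs and blocks, and degrees
in the same coset of $\Z$.

Let $\Lambda^\gamma$ be the operation
$e^{\lambda t}\mapsto\lambda^{-\gamma}e^{\lambda t}$. The operations of degree zero
with one input are the polynomials in $\theta$, because
\begin{equation}\label{falling}
(t\lambda)^je^{\lambda t}=\theta(\theta-1)\cdots(\theta-j+1)e^{\lambda t}.
\end{equation}
Thus the series of operations with one input and integer degrees form the ring
\[
\D=\Big\{\sum_{j\ge j_0}\Lambda^jR_j(\theta):\ R_j\text{ rational}\Big\},
\qquad R(\theta)\Lambda=\Lambda R(\theta+1).
\]
It is a division ring: factor out the leading term and use a geometric series. We
regard $\D^n$ as a right vector space. For a column $X$ of $n$ series of
operations, define
\[
V(X)=\{\xi\in\D^n:\ \ell\xi=0\text{ for every row }\ell\text{ over }\D
\text{ with }\ell X=0\}.
\]
A row over $\D$ annihilates $V(X)$ exactly when it annihilates $X$. Hence
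$V(MX)=MV(X)$ for every matrix $M$ over $\D$. The next lemma extends this property
to rows with several inputs.

\begin{lemma}\label{L3}
Let $C$ be a row of $n$ series of operations or forms, with a marked inner input.
Then $CX=0$ if and only if $C\xi=0$ for all $\xi\in V(X)$.
\end{lemma}

\begin{proof}
Let $X$ have inputs $I$. The fractions of operations of degree zero with these
inputs form a left vector space over $\R(\theta)$. Choose a basis $(E_\iota)$ of
it. Expanding each term of $X$ gives
\[
X=\sum_\iota\xi_\iota\Lambda^\gamma E_\iota,\qquad\xi_\iota\in\D^n,
\]
where the degrees are bounded below and only finitely many $\iota$ contribute to
each degree. We claim that $CX=0$ if and only if $C\xi_\iota=0$ for all $\iota$.
Applied to rows over $\D$, the claim shows that the $\xi_\iota$ span $V(X)$, and
the lemma follows.

One direction is clear. Suppose that $CX=0$ but some $C\xi_\iota\ne0$. Take the
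lowest degree that occurs in any $C\xi_\iota\Lambda^\gamma$. After renumbering we
obtain a finite relation
\[
\sum_{\iota=1}^kD_\iota E_\iota=0
\]
with nonzero homogeneous fractions $D_\iota$. Multiply the $D_\iota$ by a common
denominator, and do the same for the $E_\iota$. This preserves the relation and
the independence of the $E_\iota$. So we may assume that there are no
denominators, and that the relation is an identity of multilinear maps.

Fix $\lambda$ with $\lambda_I=1$. Since $E_\iota$ has degree zero,
\eqref{falling} gives polynomials $\pi_\iota^\lambda$ such that
\[
E_\iota\big((e^{\nu\lambda_it})_i\big)=\pi^\lambda_\iota(\theta)e^{\nu t}
\qquad\text{for all }\nu>0 .
\]
The relation then implies $\sum_\iota D_\iota\pi_\iota^\lambda(\theta)=0$. As
$\lambda$ varies, the vectors $(\pi^\lambda_\iota)_\iota$ span $\R(\theta)^k$.
Otherwise there would be polynomials $R_\iota$, not all zero, with
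$\sum R_\iota\pi^\lambda_\iota=0$ for all $\lambda$, and hence
$\sum R_\iota(\theta)E_\iota=0$. It follows that all $D_\iota$ vanish, a
contradiction.
\end{proof}

We now connect these objects with the variations. Suppose for the moment that
\begin{equation}\label{single}
J(u)=\int_0^Tg(t,y(t),u(t))\,dt+h(y(T)).
\end{equation}
A \emph{branch} is a vertex with between $1$ and $d$ unordered children, each a
leaf or a branch. A \emph{tree} is a root with between $1$ and $c$ such children.
Both are finite, and their \emph{size} is the number of leaves. The leaves have
distinct labels, and each is marked with a coordinate vector of $\R^{n'}$.

Let $f^{(r)},g^{(r)},h^{(r)}$ be the $r$th derivatives in $(y,u)$ along the
reference pair. To the top vertex of each branch we attach the map $F$, and to the
root the map $G$, where
\begin{align*}
F(\zeta_1,\dots,\zeta_r)(t)&=\int_{-\infty}^t
\frac{f^{(r)}(T+t,T+s)[\zeta_1(s),\dots,\zeta_r(s)]}{(t-s)^{1-\alpha}}\,ds,\\
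G(\zeta_1,\dots,\zeta_r)&=\int_{-\infty}^0
g^{(r)}(T+t)[\zeta_1(t),\dots,\zeta_r(t)]\,dt
+h^{(r)}[\zeta_1(0),\dots,\zeta_r(0)].
\end{align*}
In these formulas the coefficients are replaced by their formal Taylor series at
$t=s=0$. A child that is a branch enters as a state. A leaf enters as a control,
namely a scalar input times its mark. Since
\[
\int_{-\infty}^t(t-s)^{\alpha-1}s^je^{\lambda s}\,ds
=\Gamma(\alpha)\,\partial_\lambda^j(\lambda^{-\alpha}e^{\lambda t}),
\]
each branch $\sigma$ gives a column $X_\sigma$ of series of operations, and each
tree $\tau$ gives a series $\Phi_\tau$ of forms.

Let $k_S$ be the number of $F$-vertices of $\tau$ whose set of leaves is $S$. All
monomials of $\Phi_\tau$ have class $(-k_S\alpha)_S$. If $\alpha=p/q$ and some
$k_S\ge q$, then $\tau$ contains $q-1$ consecutive copies of the series of
$\mathcal A$. Near $(T,T)$ the kernel of $\mathcal A^{q-1}$ is
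$(t-s)^{(q-1)\alpha-1}$ times an analytic function, and this formal product
computes its Taylor series. So $\Phi_\tau=0$ by (A3).

For all other trees the class determines the numbers $k_S$. Given the marks, these
determine $\tau$, because the vertices are arranged by inclusion of their leaf
sets. Also $k_S\alpha\notin\Z$ whenever $k_S>0$. We may therefore take the leaf
sets of the children of the root as the blocks of $\Phi_\tau$.

\begin{lemma}\label{L4}
For the cost \eqref{single}, the following are equivalent:
\begin{itemize}
\item[\textup{(a)}] $J^{(N)}$ vanishes on functions supported in
$[T-\varepsilon_0,T]$, for some $\varepsilon_0>0$;
\item[\textup{(b)}] $\Phi_\tau=0$ for every tree of size $N$;
\item[\textup{(c)}] $J^{(N)}=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Subtract the reference pair, so that $y^*=0$, $u^*=0$, $\eta=0$ and
$f(t,s,0,0)=0$. On $[-1,0]$ consider
\[
x(t)=z\int_{-1}^t
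\frac{f(T+\varepsilon t,T+\varepsilon s,x(s),v(s))}{(t-s)^{1-\alpha}}\,ds,
\qquad\text{with cost}\quad
\varepsilon\int_{-1}^0g(T+\varepsilon t,x,v)\,dt+h(x(0)).
\]
For $z=\varepsilon^\alpha$ this is the original problem, rescaled, for controls
supported in $[T-\varepsilon,T]$.

Fix directions $v_1,\dots,v_N$, each a bounded Borel function times a coordinate
vector. Let $\Psi(z,\varepsilon)$ be the $N$th variation of this cost in these
directions. The linearized equation is invertible for every $z$. So $\Psi$ is real
analytic on $\R\times(-\varepsilon_1,T)$ for some $\varepsilon_1>0$. The chain rule
and the Neumann series show that its Taylor series at the origin is
\begin{equation}\label{taylor}
\sum_\tau\sum_{j\ge0}z^{k(\tau)}\varepsilon^j\,\Phi_{\tau,j}(v_1,\dots,v_N).
\end{equation}
Here $\tau$ runs over the trees of size $N$ with the given marks, and $k(\tau)$ is
the number of $F$-vertices. The symbol $\Phi_{\tau,j}$ denotes the term of
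$\Phi_\tau$ of degree $k(\tau)\alpha+j$, read as an iterated integral.

Assume (a). Then $\Psi(\varepsilon^\alpha,\varepsilon)=0$ for small
$\varepsilon>0$. Hence for each $\gamma$ the finite sum
$\sum_{k(\tau)\alpha+j=\gamma}\Phi_{\tau,j}$ vanishes on functions supported in
$[-1,0]$. By homogeneity it vanishes on all bounded functions with compact
support, and by dominated convergence it vanishes on exponentials. Distinct
nonzero trees have distinct classes, so Lemma~\ref{L1} gives (b).

Assume (b). Each $\Phi_{\tau,j}$ integrates $v_1\otimes\dots\otimes v_N$ against a
measure on $(-\infty,0]^N$ whose Laplace transform converges absolutely and
vanishes. So the measure is zero. By \eqref{taylor} and analyticity,
$\Psi\equiv0$. Thus $J^{(N)}$ vanishes on functions supported in $[\delta,T]$, for
every $\delta>0$. The coefficients are bounded, so dominated convergence as
$\delta\to0$ gives (c). Clearly (c) implies (a).
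\end{proof}

\subsection{Proof of the upper bounds.}

\emph{Step 1: reduction to one instant.} Up to a constant, \eqref{cost} is the sum
of a cost \eqref{single} and of the costs $h^i(y(t_i))$ with $0<t_i<T$. Each of the
latter has the form \eqref{single} with horizon $t_i$. Only the piece with the
largest horizon responds to controls supported near that horizon. Apply the
implication (a)$\Rightarrow$(c) to this piece, remove it, and repeat. We find that
$J^{(N)}=0$ if and only if the $N$th variation of every piece vanishes.

The same applies to the \emph{joint problem}, which has state $(y,\tilde y)$ and
cost $J-\tilde J$, and which also satisfies (A1)--(A3). So in both theorems we may
assume \eqref{single}.

\medskip
\emph{Step 2: the order of $u^*$.} Call a branch of a tree \emph{inner} if its leaf
set is inner. Descending from the top of a branch to the first vertex with several
children shows the following.
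\begin{itemize}
\item[(S)] If a branch of $\tau$ has size $a>1$, then $a$ is a sum of between $2$
and $d$ numbers, each equal to $1$ or to the size of an inner branch of $\tau$.
\end{itemize}
A \emph{context} is a tree with one inner branch replaced by a hole. Its size is
the number of remaining leaves. It defines a row $C$ whose marked input, the hole,
is inner. Filling the hole with any branch $\sigma$ gives a tree with series
$CX_\sigma$. Let $V_a\subset\D^n$ be the sum of the spaces $V(X_\sigma)$ over all
branches of size at most $a$, with $V_0=0$.

Let $u^*$ have finite order $N$. By Lemma~\ref{L4}, $N$ is the least size of a tree
$\tau$ with $\Phi_\tau\ne0$. Take an inner branch of such a $\tau$, with size $a$
and context $C$. By minimality, $C$ annihilates all smaller branches.
Lemma~\ref{L3} gives $CV_{a-1}=0$ and $CV_a\ne0$. Hence $V_a\ne V_{a-1}$, which can
happen for at most $n$ values of $a$.

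By (S), the sizes of the inner branches of $\tau$, together with $1$, form a
$d$-chain of length at most $n$. They are therefore at most $d^n$. By (S) again,
each child of the root has size at most $d^{n+1}$, so $N\le cd^{n+1}$. If $c=1$ and
$N>1$, then $N$ is the size of the only child of the root and extends the chain.
Thus $L_d(N)\le n+1$. This proves the restrictions in Theorem~\ref{T2}.

\medskip
\emph{Step 3: adapted coordinates.} Let $Z_b\subset\D^n$ be the common kernel of
all contexts of size at most $b$, with $Z_0=\D^n$. By Gaussian elimination, two
chains of subspaces of $\D^n$ have a common adapted basis. So choose a basis
$\xi_1,\dots,\xi_n$ such that every $V_a$ and every $Z_b$ is spanned by part of it.
Let $\ell_1,\dots,\ell_n$ be the dual rows, and put
\[
a_k=\inf\{a:\xi_k\in V_a\},\qquad b_k=\inf\{b:\xi_k\notin Z_b\}.
\]
In this step and the next we prove that
\begin{equation}\label{ab}
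a_k<\infty\ \Longrightarrow\ a_k\le d^n,\qquad\qquad
a_k,b_k<\infty\ \Longrightarrow\ b_k\le cd^{n+1}-d .
\end{equation}

Let $\xi_0$ stand for a leaf with any mark, and put $a_0=1$. We say that
$k\leftarrow(k_1,\dots,k_r)$ is a \emph{rule} if
\[
\ell_kF(\xi_{k_1},\dots,\xi_{k_r})\ne0;
\]
here $r\le d$. A \emph{top} is a tree with all its maximal inner branches replaced
by holes. It has at most $cd$ holes and leaves in total, and every hole is an inner
input. We say that $\star\leftarrow(k_1,\dots,k_r)$ is a rule if some top is
nonzero on $\xi_{k_1},\dots,\xi_{k_r}$; here $r\le cd$. Put $b_\star=0$. For each
rule in which all $a_{k_i}$ are finite, we claim that
\begin{equation}\label{rules}
a_k\le\sum_ia_{k_i}\quad(k\ne\star),\qquad\qquad
b_{k_j}\le b_k+\sum_{i\ne j}a_{k_i}\quad(k_j\ne0).
\end{equation}

Indeed, by Lemma~\ref{L3}, an argument $\xi_{k_i}$ in an inner input of a nonzero
expression can be replaced by a branch of size at most $a_{k_i}$ so that the
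expression stays nonzero. Doing this for all arguments gives a branch $\sigma$ of
size at most $\sum a_{k_i}$ with $\ell_kX_\sigma\ne0$. Since the basis is adapted,
the first inequality follows.

For the second, let $k\ne\star$ and $b_k<\infty$, and put
$Y=F(\xi_{k_1},\dots,\xi_{k_r})$. The row $\ell_k$ annihilates $Z_{b_k}$ but not
$V(Y)$. By Lemma~\ref{L3}, some context $C$ of size at most $b_k$ has $CY\ne0$.
Replace all arguments except $\xi_{k_j}$ by branches as before. This gives a
context of the required size that does not annihilate $\xi_{k_j}$. If $k=\star$,
start from the top in place of $CY$.

A \emph{derivation} of $k$ is a finite tree of rules that starts at $k$ and ends in
indices $0$. If $k\in\{1,\dots,n\}$ has a derivation, then $a_k<\infty$ by
\eqref{rules}. Conversely, if $a_k<\infty$, then $\ell_kX_\sigma\ne0$ for some
$\sigma$. Insert the identity matrix $\sum_j\xi_j\ell_j$ above every proper
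subbranch and expand. A nonzero term is a derivation of $k$.

If also $b_k<\infty$, take a context with $C\xi_k\ne0$ and expand it in the same way
below its top. Attaching a derivation of $k$ at the hole gives a derivation of
$\star$ in which $k$ occurs.

\medskip
\emph{Step 4: the count.} Call a list $x_1,\dots,x_j$ of distinct indices in
$\{1,\dots,n\}$ \emph{closed} if each $x_i$ has a chosen rule whose right side lies
in $\{0,x_1,\dots,x_{i-1}\}$. Then $a_{x_i}\le d^i$ by \eqref{rules}. A closed list
can be extended to contain any given indices that have derivations. This proves
the first part of \eqref{ab}.

Now let $a_k,b_k<\infty$. Call a closed list of length $j$ \emph{good} if
$b_x\le cd^{j+1}-d$ for all its members $x$. The empty list is good, and no list is
longer than $n$. So it suffices to extend any good list that omits $k$ to a longer
good list.

Follow a derivation from $\star$ down to $k$. Along the way there is a rule $\rho$
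whose left side is $\star$ or belongs to the list, and whose right side contains a
nonzero index outside the list. Take a shortest closed extension $x_1,\dots,x_l$
that contains all nonzero indices on the right side of $\rho$. By minimality, each
new member $x_i$ occurs on the right side of $\rho$ or of the chosen rule of a
later member $x_{i'}$. In the first case \eqref{rules} gives
\[
b_{x_i}\le\beta:=\max\{(cd-1)d^l,\ \ cd^{j+1}-d+(d-1)d^l\}.
\]
In the second case it gives $b_{x_i}\le b_{x_{i'}}+(d-1)d^{i'-1}$. Iterating, we
obtain for every new member
\[
b_{x_i}\le\beta+(d-1)\sum_{i'=j+2}^{l}d^{i'-1}
=\beta+d^l-d^{j+1}\le cd^{l+1}-d .
\]
So the extension is good, and \eqref{ab} is proved.

\medskip
\emph{Step 5: comparison of two problems.} We use tildes for the second problem and
hats for the joint problem. Joint branches are the columns
$(X_\sigma,\tilde X_\sigma)$, and joint contexts are the rows $(C,-\tilde C)$. Since
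$V(MX)=MV(X)$, the space $\hat V_a$ projects onto both $V_a$ and $\tilde V_a$.

Suppose that $\Phi_\tau\ne\tilde\Phi_\tau$ for some tree, and choose $\tau$ of least
size $N$. We show that $N\le N_*$. If all inner branches of $\tau$ have size at most
$d^n$, then (S) gives $N\le cd^{n+1}\le N_*$. Otherwise take an inner branch of
least size $a>d^n$. By (S), $a\le d^{n+1}$. Let $(C,-\tilde C)$ be its context,
which has size $b=N-a$.

By Lemma~\ref{L3} there is $(\xi,\tilde\xi)\in\hat V_a$ with
$C\xi\ne\tilde C\tilde\xi$. By the minimality of $N$, the context annihilates
$\hat V_{a-1}$. Moreover $V_a=V_{a-1}$ by \eqref{ab}. After subtracting an element
of $\hat V_{a-1}$ we may therefore assume that $\xi=0$ and
$\tilde C\tilde\xi\ne0$.

Again by minimality, every joint context of size less than $b$ annihilates
$\hat V_a$. Hence
\[
\tilde\xi\in\tilde V_a\cap\tilde Z_{b-1},\qquad\tilde\xi\notin\tilde Z_b .
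\]
So some vector of the adapted basis of the second problem has $\tilde a_k<\infty$
and $\tilde b_k=b$. Now \eqref{ab} gives
\[
N=a+b\le d^{n+1}+cd^{n+1}-d=N_* .
\]

By Lemma~\ref{L4} for the joint problem, agreement of the first $N_*$ variations
thus implies agreement of all variations. For admissible $u$, the function
$\delta\mapsto(J-\tilde J)(u^*+\delta(u-u^*))$ is real analytic on $[0,1]$, so it is
constant. This proves Theorem~\ref{T1}(i).\qed

\subsection{Proof of the lower bounds, and examples.}

The first two examples complete the proofs of the theorems. The last two show that
the assumptions are needed. Throughout, $T=1$, $U=[-1,1]$ and $(y^*,u^*)=(0,0)$. We
write $y_0=u$ and
\[
K\phi(t)=\frac\alpha4\int_0^t\frac{\phi(s)}{(t-s)^{1-\alpha}}\,ds .
\]
This operator is positive and has norm at most $1/4$ on $L^\infty$ and on $L^1$. In
the first two examples, each equation has at most three terms. Hence
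$\max_{k\ge1}|y_k|$ can never reach $1$, and the states exist on $[0,1]$. Also
$f_y=0$ along the reference pair. So these two examples satisfy (A1)--(A3) for
every $\alpha$.

\begin{example}[Sharpness of Theorem~\ref{T2}]\label{E1}
Let $w_0<\dots<w_{l+1}$ be a $d$-chain with $1\le l\le n$. Give $y_k$ weight $w_k$.
For $1\le k\le l+1$, choose a product $\Pi_k$ of between $2$ and $d$ factors from
$y_0,\dots,y_{k-1}$ with total weight $w_k$. Put
\[
y_k=(1-t)K\Pi_k\quad(1\le k<l),\qquad
y_l=(1-t)K\Pi_l+K\Pi_{l+1},\qquad J(u)=-y_l(1)^c,
\]
and let any remaining components be zero.

For $\|u\|_\infty\le\delta$ we have $y_k=O(\delta^{w_k})$. Therefore
$y_l(1)=K\Pi_{l+1}(1)=O(\delta^{w_{l+1}})$, and for $u\equiv\delta$ its leading
coefficient is positive. So $u^*$ has order exactly $cw_{l+1}$.

The choice $l=n$, $w_k=d^k$ gives order $cd^{n+1}$. For $c=1$ we obtain every $N$
with $2\le L_d(N)\le n+1$. The remaining values $N\le d$ are given by $y_1=Ku^N$ and
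$J=y_1(1)$. This completes the proof of Theorem~\ref{T2}.

In the problem of order $cd^{n+1}$, the control $u^*$ is not a weak local minimum.
Comparison with the zero cost shows that fewer than $cd^{n+1}$ variations cannot
determine weak local optimality.
\end{example}

\begin{example}[Proof of Theorem~\ref{T1}(ii)]
Let $c\ge2$. For $\vartheta\in\{0,1\}$, let $y^\vartheta$ solve
\[
y_k=(1-t)Ky_{k-1}^d+\vartheta\,\delta_{k1}(1-t)Ky_n^d+\delta_{kn}Ky_n^d,
\qquad 1\le k\le n,
\]
where $\delta_{kj}$ is the Kronecker symbol. With $\kappa$ to be chosen, put
\[
J_\vartheta(u)=\kappa\int_0^1u^2\,dt-y_n^\vartheta(1)^c .
\]
The control $u^*=0$ is singular for both problems. For $\|u\|_\infty\le\delta$ the
equations give, successively in $k$,
\[
y_k^\vartheta=O(\delta^{d^k}),\qquad
y^1_k-y^0_k=O(\delta^{d^k+d^{n+1}-d}).
\]
Since $y_n(1)=Ky_n^d(1)$, it follows that
\[
y_n^\vartheta(1)=O(\delta^{d^{n+1}}),\qquad
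y_n^1(1)-y_n^0(1)=O(\delta^{2d^{n+1}-d}),\qquad
J_1-J_0=O(\delta^{N_*}).
\]
So all variations of order less than $N_*$ agree.

We choose
\[
\kappa=\sup_{u\ne0}\ y^0_n(1)^c\Big/\int_0^1u^2\,dt,
\]
where the supremum is over admissible controls. By positivity of $K$ it may be
taken over $u\ge0$. For such $u$ and $\vartheta=0$ we have $0\le y_k\le1$ and
$\|y_k\|_1\le\|y_{k-1}^d\|_1$. Hence $\|y_{n-1}^d\|_1\le\int u^2$. Moreover
$y_n\le\phi+Ky_n$, where $\phi=(1-t)Ky_{n-1}^d$ vanishes at $t=1$. The kernel of
$\sum_{j\ge1}K^j$ is at most $M(t-s)^{\alpha-1}$ for some constant $M$. Therefore
\[
y^0_n(1)\le M\int_0^1(1-t)^\alpha\,Ky_{n-1}^d(t)\,dt\le M\int_0^1u^2\,dt .
\]
Thus $0<\kappa<\infty$, and $u^*$ is optimal for $J_0$. Since $c\ge2$, the estimate
also shows that $\int u_j^2$ stays away from zero along a maximizing sequence
$u_j\ge0$.

The states are uniformly H\"older continuous. Pass to a subsequence along which
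$\int u_j^2\to\mu>0$, the functions $u_j^d$ converge weakly-$*$ to some $w$, and the
states of both systems converge uniformly. The limits $0\le\bar y^0\le\bar y^1$
solve the two systems with $w$ in place of $u^d$, and
$\bar y_n^0(1)^c=\kappa\mu>0$.

It follows that $\bar y_n^1>0$ on some interval $(t_0,1]$. The extra term in the
first equation gives $\bar y_1^1>\bar y_1^0$ on $(t_0,1)$. By induction,
$\bar y_k^1>\bar y_k^0$ there for every $k$, and hence
$\bar y_n^1(1)>\bar y_n^0(1)$. Consequently
\[
J_1(u_j)\to\kappa\mu-\bar y_n^1(1)^c<0=J_1(u^*).
\]
So $u^*$ is not optimal for $J_1$, and Theorem~\ref{T1} is proved.
\end{example}

\begin{example}[(A3) cannot be omitted at any rational order]
Let $\alpha=p/q$, and let $\mathcal I^\beta$ be the Riemann--Liouville integral of
order $\beta$. For integers $j\ge0$ we have
$\mathcal I^{p+j}=\mathcal I^{\alpha+j}(\mathcal I^\alpha)^{q-1}$. So
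$\mathcal I^{p+j}$ can be realized by $q$ components of an equation \eqref{state}
with polynomial coefficients.

Put $x=\mathcal I^{2p}u$ and $w=e^x-1$. Then
\[
x^{(j)}=\mathcal I^{2p-j}u\quad(0\le j\le p),\qquad
w=\mathcal I^p\big[(1+w)B_p(x',\dots,x^{(p)})\big],
\]
where $B_p$ is the polynomial of degree $p$ defined by $(e^x)^{(p)}=e^xB_p$. This
system satisfies (A1) and (A2) with $n=(p+2)q$ and $d=p+1$.

The polynomials of degree at most $c$ in two variables form a space of dimension
$c(c+3)/2+1$. So there is a nonzero such polynomial $h$ for which $h(x,e^x-1)$
vanishes at $x=0$ to order at least $c(c+3)/2$. It does not vanish identically,
because $e^x$ is transcendental. Choose the sign of $h$ so that $h(x,e^x-1)<0$ for
small $x>0$.

For $J=h(x(1),w(1))$, the control $u^*$ is not optimal and has finite order at least
$c(c+3)/2$. For large $c$ this exceeds $N_*$. Comparison with the zero cost shows
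that both upper bounds fail. Hence they hold for all $n,d,c$ under (A1) and (A2)
alone if and only if $\alpha$ is irrational.
\end{example}

\begin{example}[Smooth coefficients allow no bound]
Let $\chi_0,\dots,\chi_l$ be nonzero smooth functions with values in $[0,1]$. Let
their supports be disjoint intervals in $(0,1)$, ordered from left to right. Choose
$t_1$ with $\chi_l(t_1)>0$, and put
\[
y=\chi_1K(\chi_0u^2)+\sum_{j=1}^{l-1}\chi_{j+1}K(\chi_jy^2),\qquad J(u)=-y(t_1).
\]
Here $n=1$, $d=2$ and $c=1$, and (A2) and (A3) hold. Solving on the supports one
after another shows that $J$ is homogeneous of degree $2^l$, and that it is negative
at $u\equiv1$.

The states are uniformly bounded, so $f$ can be cut off for large $|y|+|u|$ to meet
the growth conditions of \cite{GM}. Since $l$ is arbitrary, no fixed number of
variations determines optimality under the hypotheses of \cite{GM}, even for scalar
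equations.
\end{example}

\end{document}
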